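# A SHORT PROOF OF THE CUBIC BOUND FOR POLYMATROIDAL NETWORK FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lawler and Martel proved that a maximal flow in a polymatroidal network with $m$ arcs is reached after at most $m^3$ augmentations, if each augmentation is as large as possible and follows the lexicographically minimal shortest augmenting path. We give a short, self-contained proof of this theorem, for the same rule, real-valued capacities and any feasible initial flow. Each end of each arc receives a label consisting of a distance and a tie-breaking index. The level sets of the labeling correspond to tight capacity constraints, and an augmentation leaves all of them tight. Labels therefore never decrease, and the bound follows by counting their increases. The max-flow min-cut theorem and, for integer capacities, the integrality theorem are by-products.

*Keywords:* polymatroid, submodular function, flow network, shortest augmenting path, lexicographic rule, max-flow min-cut theorem.

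## 1. Introduction

A polymatroidal flow network places a capacity on every set of arcs that enter a common node or leave a common node. The model is due to Hassin [9] and to Lawler and Martel [11]. The main theorem of [11] extends the shortest augmenting path bound of Edmonds and Karp [4] to these networks: if ties between shortest paths are broken lexicographically and each augmentation is as large as possible, then $m^3$ augmentations suffice, where $m$ is the number of arcs.

The difficulty is that an augmentation can create new ways of passing through a node. The proof in [11] keeps track of them one at a time. It needs a structure lemma for shortcut-free paths, a formula for the capacity of such a path, a "splicing lemma" proved by cases, and three further lemmas on distances, lexicographic order and critical pairs. Maximality of the final flow takes a separate case analysis.

Here we keep track of the constraints that stay tight. We label the *ends* of arcs, and make the tie-breaking index part of the label. At each node it visits, the selected path then arrives and departs at ends with the *same* label. Hence the augmentation does not change the net flow on any level set of the labeling. These sets were tight, so they remain tight, and no label can decrease. We need no splicing lemma, no formula for the amount of augmentation, no distances to the sink and no division into phases.

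The lexicographic rule also goes back to Schönsleben [12]. It was adapted to other problems by Cunningham [1] and Frank [5], and combined with layered networks by Tardos, Tovey and Trick [14]; see also the books [7] and [13, Chapter 47]. So far as we know, these treatments too proceed by examining the exchanges that an augmentation can create, although our detailed comparison is only with [11].

Several of our ingredients are borrowed. Lemmas 2.1 and 4.1 are essentially in [11]. The closest precursors of our main step are Lemma 8.1 of that paper, in which certain unions of saturated sets survive an augmentation, and its Lemma 11.3, a form of lexicographic monotonicity. Signed flows on arc ends are the usual device for passing to the submodular flows of Edmonds and Giles [3]; cf. [10]. Labelings with tight level sets underlie the primal-dual method of Cunningham and Frank [2] and the push-relabel methods of Fujishige and Zhang [8] and Frank and Miklós [6]. The push-relabel methods avoid lexicographic paths, but they are different algorithms and their analyses do not give the theorem considered here. What we believe to be new is the use of the whole chain of lexicographic level sets as the invariant, and the resulting proof. No result from the literature is assumed.

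Section 2 recalls the model and the rule. Sections 3 and 4 restate capacity constraints and augmenting paths in terms of arc ends, and Section 5 introduces the labels. Maximality is proved in Section 6 and the bound in Section 7. Section 8, which the main theorem does not need, derives the max-flow min-cut and integrality theorems.

## 2. Polymatroidal Flow Networks

A *rank function* on a finite set is a real-valued, monotone, submodular set function $\rho$ with $\rho(\emptyset)=0$. For a function $f$ on the elements, write $f(X)=\sum_{e\in X}f(e)$. We say that $f$ *respects* $\rho$ if $f(X)\le\rho(X)$ for all $X$. A set for which equality holds is *saturated*.

**Lemma 2.1.** *If $f$ respects $\rho$, then unions and intersections of saturated sets are saturated.*

*Proof:* For saturated $X$ and $Y$,
$$f(X\cap Y)+f(X\cup Y)=\rho(X)+\rho(Y)\ge\rho(X\cap Y)+\rho(X\cup Y),$$
and neither term on the left exceeds the corresponding term on the right. □

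Consider a directed network with $m\ge1$ arcs, a source $s$ and a sink $t\ne s$. Parallel arcs and loops are allowed. Each node $j$ has a rank function $\alpha_j$ on the set $A_j$ of arcs leaving it and a rank function $\beta_j$ on the set $B_j$ of arcs entering it. A *feasible flow* is a nonnegative function $f$ on the arcs which respects all these *capacity functions* and satisfies $f(A_j)=f(B_j)$ for $j\ne s,t$. Its *value* is
$$v(f)=f(A_s)-f(B_s)=f(B_t)-f(A_t),$$
and it is *maximal* if no feasible flow has greater value. An arc $e$ is *void* if $f(e)=0$.

Let $e$ be an arc from $i$ to $j$. Its head is *saturated* if $e$ lies in a saturated subset of $B_j$, and $H(e)$ then denotes the smallest such subset. Saturation of the tail, and the set $T(e)\subseteq A_i$, are defined in the same way.

An *augmenting path* is a sequence $e_1,\dots,e_p$ of distinct arcs, each traversed forward or backward, which leads from $s$ to $t$ and satisfies two conditions. Nodes may be repeated.

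(2.1) No backward arc is void.

(2.2) A forward arc $e$ with saturated head is immediately followed by a backward arc in $H(e)$. A forward arc $e$ with saturated tail is immediately preceded by a backward arc in $T(e)$.

To *augment by* $\delta$ is to add $\delta$ to the flow in the forward arcs and subtract it from the flow in the backward arcs. This preserves conservation and raises the value by $\delta$. The amounts $\delta\geq0$ which preserve feasibility form a closed bounded interval.

Number the arcs $1,\dots,m$ in any fixed way, and identify each arc with its number. The procedure to be analyzed is that of [11].

**Lexicographic Rule.** Start with any feasible flow. While there is an augmenting path, select one for which $(p,e_p,e_{p-1},\dots,e_1)$ is lexicographically least, and augment along it by the largest amount which preserves feasibility.

## 3. Arc Ends and Closed Sets

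Each arc has two *ends*, its tail and its head. We add a virtual end $\ast$ at $s$ and a virtual end $\ast\ast$ at $t$; these are neither tails nor heads. Let $V_j$ be the set of ends at node $j$. From now on we regard $A_j$ as the set of tails in $V_j$ and $B_j$ as the set of heads.

Given a flow $f$, define $\hat f$ to be $f(e)$ at the head of $e$ and $-f(e)$ at its tail, and put $\hat f(\ast)=v(f)$ and $\hat f(\ast\ast)=-v(f)$. Then $\hat f(V_j)=0$ at every node, including $s$ and $t$. The capacity constraints at $j$ therefore read
$$\hat f(X)\le\beta_j(X)\quad(X\subseteq B_j),\qquad\quad \hat f(V_j-Y)\le\alpha_j(Y)\quad(Y\subseteq A_j).\tag{3.1}$$

Call a set $Z$ of ends *closed* for a feasible flow $f$ if, at every node $j$, the set $Z\cap V_j$ is either a saturated set $X\subseteq B_j$ or the complement $V_j-Y$ of a saturated set $Y\subseteq A_j$. Since empty sets are saturated, $V_j$ is closed, as is the set of ends in any one tight constraint (3.1).

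**Lemma 3.1.** *Let $f$ and $g$ be feasible flows.*

(i) *Unions and intersections of sets closed for $f$ are closed for $f$.*

(ii) *If $Z$ is closed for $f$, then $\hat g(Z)\le\hat f(Z)$. If equality holds, then $Z$ is closed for $g$.*

*Proof:* (i) Consider one node. Two sets of the same kind are covered by Lemma 2.1. Two sets of different kinds are nested, since $X\subseteq V_j-Y$.

(ii) At each node, $Z$ is given by a constraint (3.1) which $f$ meets with equality and $g$ satisfies. Add these constraints. □

## 4. Augmenting Paths

A *turn* is an ordered pair $(u,w)$ of ends at the same node, possibly with $u=w$. It *leaves* a set $Z$ if $u\in Z$ and $w\notin Z$. It is *admissible* for $f$ if it leaves no closed set. Equivalently, $w$ lies in the smallest closed set $D(u)$ containing $u$, which exists by Lemma 3.1(i).

A *walk to $w$* is a sequence of admissible turns
$$(u_0,w_0),\ (u_1,w_1),\ \dots,\ (u_p,w_p),\qquad u_0=\ast,\quad w_p=w,$$
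in which, for $1\le i\le p$, the step from $w_{i-1}$ to $u_i$ traverses an arc $e_i$. The step may go from tail to head of any arc, or from head to tail of a nonvoid arc. Arcs may be repeated. We put $e_0=0$.

*The augmenting paths are exactly the walks to $\ast\ast$ with distinct arcs.* Indeed, a turn $(u,w)$ is admissible just when every saturated set of heads containing $u$ contains $w$, and every saturated set of tails containing $w$ contains $u$. Now $u_i$ is a head when $e_i$ is a forward arc, $w_i$ is a tail when $e_{i+1}$ is a forward arc, and not otherwise. So admissibility of all the turns is condition (2.2).

Let $f'$ be obtained by augmenting $f$ by $\delta$ along an augmenting path. Then $\hat f$ rises by $\delta$ at each $u_i$ and falls by $\delta$ at each $w_i$. Hence, for every set $Z$ of ends,
$$\hat f'(Z)-\hat f(Z)=\delta\,\bigl(\,|\{i:u_i\in Z\}|-|\{i:w_i\in Z\}|\,\bigr).\tag{4.1}$$

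**Lemma 4.1.** *Every augmenting path permits a feasible augmentation by a positive amount. After the largest feasible augmentation it is no longer an augmenting path.*

*Proof:* No turn of the path leaves a closed set, so by (4.1) the left side of a tight constraint (3.1) does not increase. The other constraints (3.1) have slack, and the backward arcs are nonvoid. Thus a small $\delta>0$ is feasible. The second assertion follows by applying the first to the augmented flow. □

## 5. Labels

Fix a feasible flow $f$. The *key* of a walk with arcs $e_1,\dots,e_p$ is the pair $(p,e_p)$, and keys are compared lexicographically. The *label* $\lambda(w)$ of an end $w$ is the least key of a walk to $w$, or $\infty$ if there is no such walk. A *level set* is a set $\{w:\lambda(w)\le\kappa\}$, where $\kappa$ is a pair of nonnegative integers.

**Lemma 5.1.** *Every level set is closed. Consequently $\lambda(w)\le\lambda(u)$ for every admissible turn $(u,w)$.*

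*Proof:* The last turn $(u_p,w_p)$ of a walk can be replaced by $(u_p,w)$, for any $w\in D(u_p)$, without changing the key. So the level set for $\kappa$ is the union of the closed sets $D(u_p)$ over all walks with key at most $\kappa$. □

**Lemma 5.2.** *If there is a walk to $\ast\ast$, then there is an augmenting path, and the path selected by the rule satisfies*
$$\lambda(u_i)=\lambda(w_i)=(i,e_i),\qquad 0\le i\le p.\tag{5.1}$$

*Proof:* Call a walk to $\ast\ast$ *best* if $(p,e_p,\dots,e_1)$ is lexicographically least among all walks to $\ast\ast$. Let $P$ be a best walk. Stopping $P$ with the turn $(u_i,u_i)$ and using Lemma 5.1, we get
$$\lambda(w_i)\le\lambda(u_i)\le(i,e_i).$$
If $\lambda(w_i)<(i,e_i)$, we could replace the part of $P$ up to $w_i$ by a walk with smaller key, and obtain a better walk to $\ast\ast$. So $P$ satisfies (5.1).

The larger of the labels at the two ends of $e_i$ is thus $(i,e_i)$, which shows that no arc occurs twice in $P$. Hence the best walks are augmenting paths, and they are exactly the paths which the rule may select. □

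*Remark:* A selected path is determined by its sequence of arcs. For arcs other than loops, the directions can be read off starting from $s$. The turn from the tail of a loop to its head is always admissible, so by Lemma 5.1 and (5.1) a loop can only be used backward.

## 6. Augmenting Path Theorem

**Theorem 6.1.** *A feasible flow is maximal if and only if it has no augmenting path.*

*Proof:* Necessity follows from Lemma 4.1. Suppose $f$ has no augmenting path, and let $R$ be the set of ends with finite labels. By Lemmas 5.1 and 5.2, $R$ is closed and contains $\ast$ but not $\ast\ast$. A walk can be extended along any forward arc or nonvoid backward arc. Hence no arc has only its tail in $R$, and the set $C$ of arcs with only their heads in $R$ satisfies $f(C)=0$. For every feasible flow $g$, Lemma 3.1(ii) now gives
$$v(g)\le v(g)+g(C)=\hat g(R)\le\hat f(R)=v(f)+f(C)=v(f).\qquad\square$$

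## 7. Bounding the Number of Augmentations

**Lemma 7.1.** *Let the rule augment $f$ along $P$ to obtain $f'$, and let $\lambda,\lambda'$ be the labels for $f,f'$. Then*

(i) *every level set of $\lambda$ is closed for $f'$;*

(ii) *$\lambda(w)\le\lambda'(w)$ for every end $w$.*

*Proof:* (i) By (5.1), a level set $Z$ of $\lambda$ contains both ends or neither end of each turn of $P$. So $\hat f'(Z)=\hat f(Z)$ by (4.1), and Lemmas 5.1 and 3.1(ii) apply.

(ii) Take any walk for $f'$, with turns $(u'_i,w'_i)$ and arcs $e'_i$. It suffices to show that, for all $i$,
$$\lambda(w'_i)\le\lambda(u'_i)\le(i,e'_i).$$
The first inequality holds because, by (i), a turn admissible for $f'$ leaves no level set of $\lambda$. We prove the second by induction, starting from $\lambda(\ast)=(0,0)$.

Let $i\geq1$. By the induction hypothesis, $f$ has a walk to $w'_{i-1}$ with at most $i-1$ arcs. If the step from $w'_{i-1}$ to $u'_i$ is allowed for $f$, append it and the turn $(u'_i,u'_i)$ to that walk. This gives $\lambda(u'_i)\le(i,e'_i)$.

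Otherwise the step goes backward along an arc which is void for $f$ but not for $f'$. Then $P$ traversed this arc forward, from $u'_i$ to $w'_{i-1}$, and (5.1) gives $\lambda(u'_i)<\lambda(w'_{i-1})<(i,e'_i)$. □

**Theorem 7.2** (Lawler and Martel). *In a polymatroidal network with $m$ arcs and real-valued capacity functions, the lexicographic rule, started from any feasible flow, stops at a maximal flow after at most $m^3$ augmentations.*

*Proof:* Define the label of an arc to be the smaller of the labels of its ends. By Lemma 7.1, the labels of the arcs and of $\ast\ast$ never decrease. If we put $e_{p+1}=\ast\ast$, then (5.1) shows that on a selected path
$$\lambda(e_{i+1})=(i,e_i),\qquad 0\le i\le p.\tag{7.1}$$

Let $P$ and $P'$ be selected in consecutive iterations, with labels $\lambda$ and $\lambda'$. By Lemma 4.1 they are different. Read the sequences $e_{p+1},e_p,\dots,e_0$ of the two paths in this order, and let $e$ be the last entry before they first disagree. Then $e$ has different predecessors in $P$ and $P'$. By (7.1), $\lambda(e)\ne\lambda'(e)$, and so $\lambda(e)<\lambda'(e)$. Charge the augmentation along $P$ to $e$.

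Each charge raises the label of $e$ from one value of the form (7.1) to another, and $1\le p\le m$ for every selected path. For an arc, the possible values are $(0,0)$ and the pairs $(i,a)$ with $1\le i\le m-1$ and $1\le a\le m$. Hence each arc is charged at most $m(m-1)$ times. For $\ast\ast$, the possible values are the pairs $(p,a)$ with $1\le p,a\le m$, so it is charged at most $m^2-1$ times.

Every augmentation which is followed by another is charged. The rule therefore stops after at most
$$m\cdot m(m-1)+(m^2-1)+1=m^3$$
augmentations. The final flow is maximal by Theorem 6.1. □

## 8. Max-Flow Min-Cut and Integrality Theorems

The level sets also give short proofs of two other theorems of [11]. An *arc-partitioned cut* consists of a partition $(S,T)$ of the nodes, with $s\in S$ and $t\in T$, and a partition $(U,L)$ of the arcs from $S$ to $T$. Its capacity is
$$c=\sum_{i\in S}\alpha_i(U\cap A_i)+\sum_{j\in T}\beta_j(L\cap B_j).$$

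**Theorem 8.1.** *The value of a maximal flow equals the least capacity of an arc-partitioned cut.*

*Proof:* For any feasible flow $g$ and any such cut, $v(g)\le g(U)+g(L)\le c$.

Let $f$ be the final flow, and let $R$ be as in the proof of Theorem 6.1. Let $S$ consist of the nodes $i$ at which $R\cap V_i=V_i-Y_i$ for a saturated set $Y_i\subseteq A_i$. At each remaining node $j\in T$, the set $R\cap V_j$ is a saturated set $X_j\subseteq B_j$. We have $s\in S$ because $\ast\in R$, and $t\in T$ because $\ast\ast\notin R$.

Put an arc from $S$ to $T$ in $U$ if its tail is outside $R$. Otherwise its head is in $R$, and we put it in $L$. Then $U\cap A_i\subseteq Y_i$ for $i\in S$, and $L\cap B_j\subseteq X_j$ for $j\in T$. By monotonicity,
$$c\le\sum_{i\in S}\alpha_i(Y_i)+\sum_{j\in T}\beta_j(X_j)=\hat f(R)=v(f).\qquad\square$$

**Theorem 8.2.** *If the capacity functions and the initial flow are integer-valued, then so is every flow produced by the lexicographic rule. In particular, integer-valued capacity functions admit an integral maximal flow.*

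*Proof:* Let the rule augment an integral flow $f$ by $\delta$ along $P$ to obtain $f'$. If a backward arc becomes void, then $\delta$ is an integer. Otherwise, by Lemma 4.1, some turn $(u_i,w_i)$ of $P$ leaves a set $Z$ which is closed for $f'$. With $\lambda$ the labeling for $f$, put
$$Z'=\{w:\lambda(w)<(i,e_i)\}\ \cup\ \{w\in Z:\lambda(w)\le(i,e_i)\}.$$
By Lemmas 7.1(i) and 3.1(i), $Z'$ is closed for $f'$. Thus $\hat f'(Z')$ is a sum of values of capacity functions, and is an integer.

By (5.1), $Z'$ contains both ends of every earlier turn of $P$, neither end of any later turn, and $u_i$ but not $w_i$. So (4.1) gives $\delta=\hat f'(Z')-\hat f(Z')$, an integer. For the last assertion, start from the zero flow. □

## 9. Concluding Remarks

Submodularity enters the proof only through Lemma 2.1. The role of the lexicographic rule is visible in (7.1): the labels determine the selected path, so a change of path forces some label to rise.

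We have simplified the proof of the bound, not improved the bound, and we have counted augmentations rather than oracle calls. To implement the rule one must still find the path and compute the amount of augmentation. The labeling procedure of [11] and its capacity formula for shortcut-free paths serve that purpose, but neither is needed to prove Theorem 7.2.
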